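# Kernel Smoothing of the Discount Function with Large Coupons and Regular Payment Dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linton, Mammen, Nielsen and Tanggaard proved asymptotic normality for kernel estimators of the discount function under a contraction condition on an integral operator and an $L_2$ bound on its kernel. The first can fail for long coupon bonds, and the second fails when coupons are paid at regular intervals. We remove both. Suppose that the errors are independent with $2+\delta$ moments, that payments are bounded and do not cluster, and that isolated final payments cover the maturity range at the scale of the bandwidth. Then the local constant and local linear estimators are asymptotically normal about their means at the usual rate, whatever the pattern of coupon dates. For the local constant estimator with positive payments, we characterize when the earlier pointwise expansion is valid. For regular calendars with a limiting design we compute the asymptotic variance, which can exceed the earlier formula by any factor. With a small initial bandwidth, a second smoothing step attains the optimal pointwise rate over Hölder classes of order above $1/2$. For regular calendars and Gaussian errors of known variance, we also find the exact asymptotic minimax risk in sup norm, which the two-step estimator approaches arbitrarily closely.

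*Key words:* Coupon bonds; Discount function; Integral equation; Local linear; Minimax risk; Smooth backfitting.

## 1 Introduction

Zero-coupon yields are a basic input to bond pricing and to empirical work on monetary policy, but beyond short maturities they are rarely quoted. They have to be recovered from noisy prices of coupon bonds, each of which is a weighted sum of values of the discount function $d$. The classical tools are regression splines (McCulloch (1971)), parametric curves (Nelson and Siegel (1987)) and recursive stripping (Fama and Bliss (1987)).

Linton, Mammen, Nielsen and Tanggaard (1998, 2001), henceforth LMNT, proposed local constant and local linear estimators that solve an integral equation with a kernel $\widehat H$. We use the numbering of their 1998 version. Their Theorems 1 and 2 give asymptotic normality with the variance of an ordinary kernel smoother. Two hypotheses carry the proof. Condition (A2) asks that a power of the integral operator be a contraction, and condition (22) asks that $\int\widehat H(s,t)^2dt$ stay bounded.

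Both are restrictive. The first fails for a sample of six percent bonds with maturities spread over thirty years. The second fails when coupons are paid every six months, because $\widehat H(s,\cdot)$ then concentrates near finitely many dates and the integral has order $1/h$, where $h$ is the bandwidth. LMNT mention this feature of bond data, but they discuss their conditions for payment dates that have a joint density.

Later work has compared the method with its competitors (Jeffrey, Linton and Nguyen (2006)), extended it to panels (Koo, La Vecchia and Linton (2021)) and made the bandwidth depend on maturity (Liu and Wu (2021)). Filipović, Pelger and Ye (2022) use kernel ridge regression instead. The closest general theory is that of smooth backfitting and of noisy integral equations of the second kind, see Mammen, Linton and Nielsen (1999) and Mammen and Yu (2009). There the sample operator is compared with a fixed compact operator, and invertibility can take the place of contraction. With regular coupon dates no such compact limit exists. We know of no limit theory for the LMNT estimators in that case.

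Our approach needs no limiting operator. A bond pays nothing after it matures, and this triangular structure makes the sample problem stable for coupons of any fixed size. Assume that the errors are independent with $2+\delta$ moments, that payments are bounded and do not cluster, and that isolated final payments cover the maturity range. We obtain four results.

1. Both estimators are asymptotically normal about their means, with variance of order $(nh)^{-1}$, for every pattern of coupon dates. For the local constant estimator with positive payments, the LMNT expansion holds at $s$ if and only if $h\int\widehat H(s,t)^2dt\to0$.
2. For regular calendars with a limiting design, the asymptotic variance is an explicit Fourier integral. It can exceed the LMNT formula by any factor, and it can differ between the two estimators.
3. Smoothing an undersmoothed LMNT estimate once more gives a bias that is free of the design to first order. It also gives the optimal pointwise rate over Hölder classes of order $\beta>1/2$.
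4. For regular calendars with a limiting design and Gaussian errors of known variance, we determine the minimax sup-norm risk up to a factor $1+o(1)$. The two-step estimator comes within any factor $1+\epsilon$ of it.

Several ideas are borrowed. The exponential weight in the stability proof is the device of Bielecki (1956) for Volterra equations, and the one in the bias proof is that of Combes and Thomas (1973). Undersmoothing followed by a second smoothing is due, in related models, to Fan and Zhang (1999) and Horowitz, Klemelä and Mammen (2006). If every bond follows one calendar, the model is a varying coefficient model (Hastie and Tibshirani (1993)), and the sandwich variance in Theorem 3 is familiar from that setting. The fourth result builds on Korostelev (1993) and Donoho (1994).

Section 2 recalls the zero-coupon benchmark and section 3 defines the estimators. Section 4 contains the theorems, section 5 gives two examples, and section 6 concludes. The appendix contains all proofs.

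## 2 Smoothing of Pure Discount Bonds

If each bond makes one payment, estimating $d$ on $[0,T]$ is a regression problem. For $\beta>0$ let $r=\lceil\beta\rceil-1$ and

$$[f]_\beta=\sup_{x\ne y}\frac{|f^{(r)}(x)-f^{(r)}(y)|}{|x-y|^{\beta-r}},\qquad \mathcal D(\beta,L)=\{d:\ [d]_\beta\le L,\ \sup|d|\le2\}.$$

Any fixed bound could replace 2. A kernel smoother of suitable order has variance of order $(nh)^{-1}$ and bias of order $h^\beta$, and it attains the pointwise rate $n^{-\beta/(2\beta+1)}$. In sup norm the exact minimax constant is known, see Korostelev (1993), Donoho (1994) and Gaïffas (2007). It involves

$$\omega_\beta=\sup\Big\{f(0):\ f:\mathbb R\to\mathbb R,\ [f]_\beta\le1,\ \int f^2\le1\Big\}.$$

We shall see what becomes of these facts when the bonds carry coupons.

## 3 Smoothing of Coupon Bonds

Bond $i$ pays $b_{ij}$ at the nonrandom dates $0<\tau_{i1}<\dots<\tau_{im_i}\le T$. The observed prices are

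$$p_i=\mathrm{PV}_i(d)+\varepsilon_i,\qquad \mathrm{PV}_i(f)=\sum_{j=1}^{m_i}b_{ij}f(\tau_{ij}),\qquad i=1,\dots,n. \tag{1}$$

The design may depend on $n$. Known weights are absorbed by rescaling $p_i$ and $b_{ij}$.

### 3.1 Local Constant and Local Linear Smoothing

Let $K$ be a symmetric Lipschitz density that is positive on $(-1,1)$ and zero elsewhere. Put $\mu_2=\int z^2K(z)dz$ and $K_h=K(\cdot/h)/h$. As in Mammen, Linton and Nielsen (1999), we renormalize at the boundary:

$$K_{ij}(t)=K_h(t-\tau_{ij})\Big/\int_0^TK_h(u-\tau_{ij})du,\qquad t\in[0,T].$$

Let $P(z)=1$ in the local constant case ($q=0$) and $P(z)=(1,z)^\top$ in the local linear case ($q=1$). Write $\iota=P(0)$ and $P_{ij}(t)=P((\tau_{ij}-t)/h)$. The LMNT estimator $\widehat\theta$ minimizes

$$\frac1n\sum_{i}\int\Big\{p_i-\sum_jb_{ij}P_{ij}(t_j)^\top\theta(t_j)\Big\}^2\prod_jK_{ij}(t_j)\,dt_j$$

over $\theta\in L_2([0,T];\mathbb R^{q+1})$. We denote the inner product and norm of this space by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The estimate of $d$ is $\widehat d=\iota^\top\widehat\theta$. When $q=1$ the second component of $\widehat\theta$ estimates $hd'$.

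Define $k_{ij}=b_{ij}K_{ij}P_{ij}$, $k_i=\sum_jk_{ij}$ and

$$W(t)=\frac1n\sum_{i,j}b_{ij}^2K_{ij}(t)P_{ij}(t)P_{ij}(t)^\top,\qquad \Gamma(s,t)=\frac1n\sum_i\sum_{j\ne l}k_{ij}(s)k_{il}(t)^\top .$$

Let $A=W+\Gamma$, where $W$ acts by multiplication and $\Gamma$ by integration. The first order condition is $A\widehat\theta=n^{-1}\sum_ip_ik_i$. Equivalently,

$$\widehat\theta(s)=\bar\theta(s)+\int\widehat H(s,t)\widehat\theta(t)dt,\qquad \bar\theta=W^{-1}\frac1n\sum_ip_ik_i,\quad \widehat H(s,t)=-W(s)^{-1}\Gamma(s,t). \tag{2}$$

Equation (2) defines $\widehat\theta(s)$ at every $s$. We write $\eta_n(s)^2=\int|\widehat H(s,t)|^2dt$, so that LMNT's condition (22) reads $\eta_n(s)=O(1)$.

Let $U_{ij}$ be independent with densities $K_{ij}$, and put $Z_{ij}=b_{ij}P_{ij}(U_{ij})^\top\theta(U_{ij})$. Then

$$\langle\theta,A\theta\rangle=\frac1n\sum_iE\Big(\sum_jZ_{ij}\Big)^2\ \ge\ \frac1n\sum_i\langle k_i,\theta\rangle^2 . \tag{3}$$

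Under conditions (C2) and (C3) below, $cW\le A\le CW$. For a small fixed $\alpha>0$, the damped iteration $\theta\mapsto(1-\alpha)\theta+\alpha(\bar\theta+\widehat H\theta)$ is therefore a contraction in the norm $\langle\theta,W\theta\rangle^{1/2}$, uniformly in $n$. LMNT use $\alpha=1$.

### 3.2 A Second Smoothing Step

Let $G,G_+,G_-$ be continuously differentiable kernels with integral one and vanishing moments of orders $1,\dots,r$. Their supports lie in $[-\Lambda,\Lambda]$, $[0,\Lambda]$ and $[-\Lambda,0]$. For a second bandwidth $g$, define

$$\check d(s)=\int\phi_s(t)\widehat d(t)dt,\qquad \phi_s(t)=g^{-1}G((t-s)/g).$$

Here $G$ is replaced by $G_+$ if $s<\Lambda g$ and by $G_-$ if $s>T-\Lambda g$.

## 4 Asymptotic Properties

The letters $c$ and $C$ denote positive constants that do not depend on $n$. All statements are for $n$ large enough.

### 4.1 General Payment Schedules

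**Assumptions for Theorem 1**

(C1) The errors are independent with mean zero, variances $\sigma_i^2\ge c$, and $E|\varepsilon_i|^{2+\delta}\le C$ for some $\delta\in(0,1]$. Also $h\to0$ and $nh\to\infty$.

(C2) $\sum_j|b_{ij}|\le C$ for all $i$, and $\sum_{i,j}|b_{ij}|1(\tau_{ij}\in I)\le Cnh$ for every interval $I$ of length $h$.

(C3) $\langle\theta,A\theta\rangle\ge c\|\theta\|^2$ for all $\theta$.

Condition (C3) follows from a condition that can be read off a list of bonds.

(M) There is a fixed $\Delta_0>0$ such that every subinterval of $[0,T]$ of length $h/8$ contains the maturities $\tau_{im_i}$ of at least $cnh$ bonds with $|b_{im_i}|\ge c$ and no other payment after $\tau_{im_i}-\Delta_0$.

PROPOSITION 1. *Suppose that (C2) holds and $h\to0$. Then (M) implies (C3). Condition (C3) also holds if $W(t)\ge cI$ for all $t$ and $\|\widehat H^\kappa\|\le\rho<1$ for some fixed $\kappa$ and $\rho$, which is the contraction condition of LMNT.*

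The number of payments may be unbounded, and nothing is assumed about how the coupon dates of a bond relate to one another. Condition (C2) and the lower bounds on $W$ and $\sigma_i^2$ take the place of LMNT's high level conditions (23)–(26), so the two sets of hypotheses are not literally nested.

THEOREM 1 [ASYMPTOTIC NORMALITY FOR GENERAL SCHEDULES]. *Suppose that (C1)–(C3) hold. Then $\widehat\theta$ exists, is unique, and has the form $\widehat\theta(s)=\sum_i\ell_i(s)p_i$ with nonrandom weights. Put $\Omega_n(s)=\sum_i\sigma_i^2\ell_i(s)\ell_i(s)^\top$. The following hold for all $s\in[0,T]$, with constants that do not depend on $s$.*

*(a) The eigenvalues of $nh\,\Omega_n(s)$ lie in $[c,C]$, and*

$$\Omega_n(s)^{-1/2}\{\widehat\theta(s)-E\widehat\theta(s)\}\Longrightarrow N(0,I_{q+1}).$$

*Every standardized linear combination is within Kolmogorov distance $C(nh)^{-\delta/2}$ of $N(0,1)$. If $d$ is Lipschitz, the limit is unchanged when $\sigma_i^2$ is replaced by $\widehat\varepsilon_i^2=\{p_i-\mathrm{PV}_i(\widehat d)\}^2$.*

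*(b) Let $R_n=(\widehat\theta-E\widehat\theta)-(\bar\theta-E\bar\theta)$. Then $E|R_n(s)|^2\le C\eta_n(s)^2/n$. If $q=0$ and all $b_{ij}>0$, then also $E R_n(s)^2\ge c\,\eta_n(s)^2/n$, and*

$$R_n(s)=o_P((nh)^{-1/2})\quad\text{if and only if}\quad h\,\eta_n(s)^2\to0 .$$

*(c) Suppose that $E\exp(c|\varepsilon_i|)\le C$ and $nh\ge\log n$. Then, for any interval $I\subset[0,T]$,*

$$\sup_{[0,T]}|\widehat\theta-E\widehat\theta|=O_P\Big(\sqrt{\tfrac{\log n}{nh}}\Big),\qquad \sup_I|R_n|=O_P\Big((1+\sup_I\eta_n)\sqrt{\tfrac{\log n}{n}}\Big).$$

*(d) If $d\in\mathcal D(\beta,L)$ with $\beta\le q+1$, then $\|E\widehat d-d\|\le Ch^\beta$ and $|E\widehat d(s)-d(s)|\le C\{1+\eta_n(s)\}h^\beta$. Moreover $\eta_n(s)\le Ch^{-1/2}$.*

The centering $E\widehat d(s)$ equals LMNT's $d(s)+\beta_n(s)$ whenever their series converges. The quantity $R_n$ is the remainder in their expansions (31) and (38). Parts (b) and (c) therefore recover those expansions without a contraction condition, and under a much weaker bound than (22). Part (a) continues to hold when the expansions fail.

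### 4.2 Regular Calendars

Let $T=J\Delta$, where $\Delta$ is the coupon period. Group the payments of each bond into classes whose dates agree modulo $\Delta$, and call each class a *strip*. Strip $\nu$ has a phase $u_\nu\in(0,\Delta]$ and a vector $x_\nu\in\mathbb R^J$, where $x_{\nu l}$ is its payment at $u_\nu+(l-1)\Delta$. Let $\sigma_\nu^2$ be the error variance of its bond. A conventional bond consists of a single strip. Write $\sum^\times$ for a sum over pairs of payments in different strips of the same bond, and $\Gamma^\times$ for the corresponding part of $\Gamma$.

**Assumptions for Theorem 2**

(C4) There are continuous, positive definite matrix functions $M$ and $V$ on $[0,\Delta]$ such that, uniformly over intervals $I\subset(0,\Delta]$ of length at most $h$,

$$\frac1n\sum_{u_\nu\in I}x_\nu x_\nu^\top=\int_IM+o(h),\qquad \frac1n\sum_{u_\nu\in I}\sigma_\nu^2x_\nu x_\nu^\top=\int_IV+o(h).$$

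(C5) For every sequence $a_n\to0$, uniformly over intervals with $|I|\le h$ and $|I'|\le a_n$,

$$\frac1n\sum\nolimits^\times|b_{ij}b_{il}|\,1(\tau_{ij}\in I,\ \tau_{il}\in I')=o(h).$$

Condition (C5) is empty for conventional bonds. Suppose that such bonds are drawn independently, with bounded payments and a maturity density bounded above and below. Suppose also that final payments are bounded away from zero and that the population versions of $M$ and $V$ are continuous and positive definite. If $nh/\log n\to\infty$, Bernstein's inequality and a union bound show that (C2), (M) and (C4) hold almost surely. The joint density case discussed by LMNT is the opposite extreme: each payment is its own strip and $M$ is diagonal. Mixtures of the two are allowed.

For $s=u+(k-1)\Delta$ with $0<u<\Delta$, we evaluate $M$ and $V$ at $u$ and let $D$ be the diagonal part of $M$. Put $\widetilde K(\xi)=\int K(z)\cos(\xi z)dz$ and

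$$\lambda(\xi)=\widetilde K(\xi)^2+q\,\widetilde K'(\xi)^2/\mu_2,\qquad M_\xi=\{1-\lambda(\xi)\}D+\lambda(\xi)M .$$

Bessel's inequality for $e^{i\xi z}$ in $L_2(K)$ gives $0\le\lambda\le1$. Hence $M_\xi$ is uniformly positive definite.

THEOREM 2 [LIMIT DISTRIBUTION FOR REGULAR CALENDARS]. *Suppose that (C1)–(C5) hold, and fix $s$ as above.*

*(a) $\sqrt{nh}\{\widehat d(s)-E\widehat d(s)\}\Longrightarrow N(0,\Sigma(s))$, where*

$$\Sigma(s)=\frac1{2\pi}\int\widetilde K(\xi)^2\,\big(M_\xi^{-1}VM_\xi^{-1}\big)_{kk}\,d\xi . \tag{4}$$

*If $M_{kl}\ne0$ for some $l\ne k$, then $\eta_n(s)^2$ has exact order $1/h$.*

*(b) Suppose in addition that (M) holds and $\sup_t\int|\Gamma^\times(t,t')|^2dt'\le C$. For $d\in\mathcal D(\beta,L)$ with $\beta\le q+1$, we have $\sup_{[0,T]}|E\widehat d-d|\le Ch^\beta$. If $q=1$ and $d$ is twice continuously differentiable, then*

$$E\widehat d(s)-d(s)=\tfrac12\mu_2h^2d''(s)+o(h^2).$$

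The LMNT variance formula converges to $\|K\|^2V_{kk}/M_{kk}^2$, which is (4) with $\lambda$ replaced by zero. The two agree when $M$ is diagonal. The last statement of (a) shows that conventional coupon bonds lie outside the scope of their theorems.

### 4.3 The Two-Step Estimator

For a general schedule, Theorem 1(d) bounds the pointwise bias only by $Ch^{\beta-1/2}$. The second smoothing step removes this loss. It requires a small first bandwidth:

$$nh^{2\min(\beta,\,q+1)}\to0 . \tag{5}$$

This is compatible with $nh\to\infty$ exactly when $\beta>1/2$.

THEOREM 3 [ASYMPTOTIC NORMALITY OF THE TWO-STEP ESTIMATE]. *Suppose that (C1)–(C3) and (5) hold, that $\beta>1/2$, and that $g\to0$ and $h/g\to0$.*

*(a) Uniformly over $s\in[0,T]$ and $d\in\mathcal D(\beta,L)$, we have $c\le ng\operatorname{var}\check d(s)\le C$ and*

$$E\check d(s)=\int\phi_sd+o((ng)^{-1/2}),\qquad \frac{\check d(s)-\int\phi_sd}{\{\operatorname{var}\check d(s)\}^{1/2}}\Longrightarrow N(0,1).$$

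*For $g\asymp n^{-1/(2\beta+1)}$ the mean squared error is $O(n^{-2\beta/(2\beta+1)})$. If the errors are Gaussian, no estimator has a worst-case mean squared error of smaller order at any $s$.*

*(b) If (C4) and (C5) also hold, then uniformly over $s=u+(k-1)\Delta$ with $2\Lambda g\le u\le\Delta-2\Lambda g$,*

$$ng\operatorname{var}\check d(s)=\|G\|^2\big(M^{-1}VM^{-1}\big)_{kk}+o(1).$$

When the variances are known we can rescale the data so that $\sigma_i=1$. Then $V=M$, and the variance factor becomes $(M^{-1})_{kk}$. Its largest value determines how well any method can do in sup norm.

THEOREM 4 [EXACT MINIMAX RISK]. *Suppose that the errors are independent $N(0,1)$ and $\beta>1/2$. Let (C2)–(C5) hold for a bandwidth $h$ that satisfies $nh\to\infty$ and (5). Put $v^*=\max_k\max_u(M(u)^{-1})_{kk}$. Then*

$$\inf_{\widetilde d}\sup_{d\in\mathcal D(\beta,L)}E\sup_{[0,T]}|\widetilde d-d|=\{1+o(1)\}\,\omega_\beta L^{\frac1{2\beta+1}}\Big(\frac{2v^*\log n}{(2\beta+1)n}\Big)^{\frac\beta{2\beta+1}},$$

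*where the infimum is over all estimators. For each $\epsilon>0$ there are kernels and a bandwidth $g$ for which the maximal risk of $\check d$ is eventually at most $1+\epsilon$ times this quantity.*

## 5 Numerical Illustrations

### 5.1 Long Bonds

Take $\theta\equiv\iota$ in (3). This gives

$$\frac{\langle\theta,A\theta\rangle}{\langle\theta,W\theta\rangle}=\frac{\sum_i(\sum_jb_{ij})^2}{\sum_{i,j}b_{ij}^2}.$$

If the ratio is at least 2, the spectral radius of $\widehat H=I-W^{-1}A$ is at least 1, and no power of $\widehat H$ is a contraction.

Consider equally weighted bonds with principal 1, semiannual coupons 0.03 and maturities $30i/n$ years. The ratio converges to

$$\frac{\sum_{k=1}^{60}(1+0.03k)^2}{\sum_{k=1}^{60}\{1.03^2+0.03^2(k-1)\}}=\frac{236.229}{65.247}\approx3.62 .$$

So both (A2) and (22) of LMNT fail. Conditions (C2), (M), (C4) and (C5) hold whenever $h\to0$ and $nh\to\infty$.

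### 5.2 The Variance Formula

Let $J=2$, $\Delta=1/2$ and $\sigma_i=1$. Half of the bonds have payment vector $(1,0)$ and half have $(a,1)$, with equally spaced phases in each group. Then

$$M=V=\begin{pmatrix}1+a^2&a\\a&1\end{pmatrix}.$$

In the second period the LMNT formula gives $\|K\|^2$ for both estimators and for every $a$. Formula (4) gives

$$\Sigma=\frac1{2\pi}\int\widetilde K^2\,\frac{a^2\lambda^2+\{1+a^2(1-\lambda)\}^2}{\{1+a^2(1-\lambda^2)\}^2}\,d\xi .$$

Now $1-\lambda(\xi)$ is the squared distance in $L_2(K)$ from $e^{i\xi z}$ to the polynomials of degree $q$, so it is at most $\xi^{2q+2}$. Integrating over $|\xi|\le a^{-1/(q+1)}$ gives $\Sigma\ge ca^{2-1/(q+1)}$ for large $a$. For $q=0$, the bound $1-\lambda\ge c\min(\xi^2,1)$ gives $\Sigma\le Ca$.

As $a$ grows, the local constant variance thus has order $a$ and the local linear variance has order at least $a^{3/2}$. The LMNT formula stays fixed.

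## 6 Extensions and Conclusions

The LMNT estimators keep their rate and their normal limit for large coupons and regular payment dates, but their standard errors have to be computed from the full weights $\ell_i(s)$. When $s>0$, $d(s)>0$ and the estimator is consistent, the delta method carries the limit theory over to the yield $-\log d(s)/s$.

Some questions remain. We do not know whether the bound $h^{\beta-1/2}$ on the pointwise bias of the one-step estimator is sharp for irregular schedules. We have not treated the exponential versions of the method, dependent errors, or data-driven bandwidths.

## 7 Appendix: Proofs of Theorems

Let $\Gamma^+(s,t)=n^{-1}\sum_i\sum_{j\ne l}|b_{ij}b_{il}|K_{ij}(s)K_{il}(t)$. This kernel is symmetric, and $|\Gamma|\le2\Gamma^+$. By (C2),

$$\frac1n\sum_{i,j}|b_{ij}|K_{ij}(t)\le C,\qquad \|k_i\|\le Ch^{-1/2},\qquad \Gamma^+\le \frac Ch,\qquad \int\Gamma^+(s,t)dt\le C. \tag{6}$$

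Schur's test shows that $\Gamma^+$ and $A$ are bounded operators, uniformly in $n$. If $f$ vanishes outside an interval $I$ with $|I|\ge h$, then (C2) and the Cauchy–Schwarz inequality give

$$\sum_i\mathrm{PV}_i(f)^2\le Cn|I|\sup f^2. \tag{7}$$

We use the following form of the Berry–Esseen theorem (Petrov (1995), Chapter 5). For independent centered variables $Y_i$ with total variance one, the Kolmogorov distance between $\sum Y_i$ and $N(0,1)$ is at most $C\sum E|Y_i|^{2+\delta}$. Under (C1), the distance for a standardized sum $\sum_ia_i\varepsilon_i$ is therefore at most

$$C\Big\{\max_i|a_i|\Big/\Big(\sum_ia_i^2\Big)^{1/2}\Big\}^\delta. \tag{8}$$

PROOF OF PROPOSITION 1. Let $\mathcal G$ be the set of bonds described in (M). Write $m=m_i$ and $T_i=\tau_{im}$. For $t\le T/2$, each of $[t,t+h/8]$ and $[t+3h/8,t+h/2]$ contains at least $cnh$ maturities from $\mathcal G$, and $K_{im}(t)\ge c/h$ for these bonds. Also $P(z)P(z)^\top+P(z')P(z')^\top\ge cI$ when $|z|,|z'|\le1/2$ and $|z-z'|\ge1/4$. Pairing bonds from the two intervals, and reflecting the argument for $t>T/2$, gives

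$$\frac1n\sum_{i\in\mathcal G}b_{im}^2K_{im}(t)P_{im}(t)P_{im}(t)^\top\ge cI .$$

Let $\gamma>0$, $h\le1/\gamma$ and $Y=\int e^{-\gamma t}|\theta(t)|^2dt$. It follows that $Y\le Cn^{-1}\sum_{\mathcal G}e^{-\gamma T_i}EZ_{im}^2$. By (C2) and the Cauchy–Schwarz inequality,

$$EZ_{im}^2\le2E\Big(\sum_jZ_{ij}\Big)^2+C\sum_{j<m}|b_{ij}|\int K_{ij}|\theta|^2 .$$

For $j<m$ we have $e^{-\gamma T_i}\le e^{1-\gamma\Delta_0}e^{-\gamma t}$ on the support of $K_{ij}$. By (3) and (6),

$$Y\le C\langle\theta,A\theta\rangle+Ce^{-\gamma\Delta_0}Y,$$

where $C$ does not depend on $\gamma$. Fix $\gamma$ so that $Ce^{-\gamma\Delta_0}\le1/2$. Since $Y\ge e^{-\gamma T}\|\theta\|^2$, this proves (C3).

Under the second set of conditions, the self-adjoint operator $W^{-1/2}\Gamma W^{-1/2}$ is similar to $-\widehat H$. Its norm is therefore at most $\rho^{1/\kappa}$, and $A\ge(1-\rho^{1/\kappa})W$. ■

The next two lemmas assume (C2) and (C3). The criterion is then a strictly convex quadratic, and its unique minimizer is $A^{-1}n^{-1}\sum_ip_ik_i$.

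LEMMA 1. *We have $W(t)\ge cI$ and $\eta_n\le Ch^{-1/2}$. For any $\phi$, $\langle\phi,\widehat\theta\rangle=\sum_ia_i(\phi)p_i$, where $a_i(\phi)=n^{-1}\langle k_i,A^{-1}\phi\rangle$ satisfies*

$$\sum_ia_i(\phi)^2\le C\|\phi\|^2/n,\qquad |a_i(\phi)|\le C\|\phi\|/(n\sqrt h).$$

*Proof.* Fix $n$ and apply (C3) to $|I|^{-1/2}1_Iv$, where $v$ is a unit vector and $I$ shrinks to $t$. The contribution of the bounded kernel $\Gamma$ vanishes, and $W$ is continuous, so $W(t)\ge cI$. The bound on $\eta_n$ now follows from (6). By (3), $\sum a_i(\phi)^2\le n^{-1}\langle\phi,A^{-1}\phi\rangle$, and we apply (C3). The last bound follows from (6) and (C3). ■

Let $Sf$ be the value of $\widehat\theta$ for the noiseless prices $\mathrm{PV}_i(f)$. Thus $E\widehat\theta=Sd$.

LEMMA 2. *Let $f$ and $\theta$ be bounded, and put $w_{ij}(t)=f(\tau_{ij})-P_{ij}(t)^\top\theta(t)$. Suppose that $|w_{ij}(t)|\le w(t)$ whenever $|t-\tau_{ij}|\le h$. Then $A(Sf-\theta)=\varrho$, where*

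$$\varrho(t)=\frac1n\sum_{i,j}k_{ij}(t)\Big\{b_{ij}w_{ij}(t)+\sum_{l\ne j}b_{il}\int K_{il}w_{il}\Big\}. \tag{9}$$

*Moreover $\sup|\varrho|\le C\sup w$, $\|Sf-\theta\|\le C\|\varrho\|\le C\|w\|$, and*

$$|Sf(s)-\theta(s)|\le C\sup w+C\eta_n(s)\|w\| .$$

*Proof.* To obtain (9), subtract $A\theta$ from $n^{-1}\sum_i\mathrm{PV}_i(f)k_i$ and use $\int K_{il}=1$. By (6), $|\varrho|\le Cw+C\Gamma^+w$, which gives both bounds on $\varrho$. Now apply (C3) and the identity $Sf-\theta=W^{-1}\varrho+\widehat H(Sf-\theta)$. ■

PROOF OF THEOREM 1. For (d), apply Lemma 2 with $f=d$. Take $\theta=d\iota$ if $\beta\le1$ and $\theta=(d,hd')^\top$ otherwise. In both cases we can take $w=Lh^\beta$.

For (a), let $v$ be a unit vector and put $H_{s,v}=\widehat H(s,\cdot)^\top v$. By (2),

$$v^\top\ell_i(s)=n^{-1}v^\top W(s)^{-1}k_i(s)+a_i(H_{s,v}). \tag{10}$$

The first terms are bounded by $C/(nh)$, and their absolute values sum to at most $C$. Since $\|H_{s,v}\|\le\eta_n(s)\le Ch^{-1/2}$, Lemma 1 gives

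$$|\ell_i(s)|\le C/(nh),\qquad \sum_i|\ell_i(s)|^2\le C/(nh). \tag{11}$$

We next bound the variance from below. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $[-1,1]$ and equal to one near zero. For $\Lambda\ge1$ put

$$f(t)=v^\top P\Big(\frac{t-s}h\Big)\chi\Big(\frac{t-s}{\Lambda h}\Big).$$

Take $\theta=f$ if $q=0$ and $\theta=(f,hf')^\top$ if $q=1$. Then $\theta(s)=v$ and $h^{q+1}|f^{(q+1)}|\le C/\Lambda$. Lemma 2 applies with $w=C\Lambda^{-1}1\{|t-s|\le(\Lambda+1)h\}$ and gives $|Sf(s)-v|\le C\Lambda^{-1/2}$. Fix $\Lambda$ so that this is at most $1/2$. By (7),

$$\frac14\le\Big\{\sum_iv^\top\ell_i(s)\,\mathrm{PV}_i(f)\Big\}^2\le Cnh\sum_i\{v^\top\ell_i(s)\}^2 .$$

Together with (11) this bounds the eigenvalues. It also makes (8) at most $C(nh)^{-\delta/2}$, uniformly in $v$. The joint limit follows by the Cramér–Wold device.

If $d$ is Lipschitz, then (C2), (d) and (11) give $\max_iE(\widehat\varepsilon_i-\varepsilon_i)^2\le C\{h+(nh)^{-1}\}\to0$. Hence $\max_iE|\widehat\varepsilon_i^2-\varepsilon_i^2|\to0$. The entries of $nh\,\ell_i\ell_i^\top$ tend to zero uniformly in $i$ and have bounded absolute sums, and the $\varepsilon_i^2$ are uniformly integrable. The weak law of large numbers then gives $nh\sum_i(\widehat\varepsilon_i^2-\sigma_i^2)\ell_i\ell_i^\top\to0$ in probability. This proves (a).

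For (b), note that $v^\top R_n(s)=\sum_ia_i(H_{s,v})\varepsilon_i$. The upper bound follows from Lemma 1.

Now let $q=0$ and $b_{ij}>0$. Put $\phi=-\widehat H(s,\cdot)$, extended by zero to $\mathbb R$, and assume $\phi\ne0$. Then $\phi$ is a nonnegative combination of the densities $K_{il}$. Let $B$ be the uniform density on $[-\Lambda h,\Lambda h]$ with $\Lambda\ge4$, and set

$$f=\phi*B*B,\qquad Y^2=\langle\phi,f\rangle=\|\phi*B\|^2_{L_2(\mathbb R)} .$$

Consider two of these densities. If their dates are more than $2h$ apart, their inner product is zero. Otherwise it is at most $C/h$, while the inner product after convolving one of them with $B*B$ is at least $1/(4\Lambda h)$. Summing over pairs gives $\|\phi\|^2\le C\Lambda Y^2$.

Differentiating one factor $B$ gives $\|f'\|_{L_2(\mathbb R)}\le Y/(\Lambda h)$. Apply Lemma 2 with $\theta=f$ and $w(t)=\int_{t-h}^{t+h}|f'|$, so that $\|w\|\le2Y/\Lambda$. We obtain

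$$|\langle\phi,Sf\rangle-Y^2|\le C\|\phi\|Y/\Lambda\le C\Lambda^{-1/2}Y^2 .$$

Fix $\Lambda$ so that the right side is at most $Y^2/2$. Since $f(\tau_{ij})^2\le2\int K_{ij}(f^2+w^2)$, (C2) and (6) give $\sum_i\mathrm{PV}_i(f)^2\le CnY^2$. Therefore

$$Y^4/4\le\Big\{\sum_ia_i(\phi)\mathrm{PV}_i(f)\Big\}^2\le CnY^2\sum_ia_i(\phi)^2 ,$$

and so $\sum_ia_i(\phi)^2\ge c\|\phi\|^2/n=c\,\eta_n(s)^2/n$. By Lemma 1 and (8), the standardized $R_n(s)$ is asymptotically normal. It is thus $o_P((nh)^{-1/2})$ exactly when its variance is $o((nh)^{-1})$. This proves (b).

For (c), Bernstein's inequality shows that

$$\Big|\sum_ia_i\varepsilon_i\Big|\le C\Big\{\Big(x\sum_ia_i^2\Big)^{1/2}+x\max_i|a_i|\Big\}$$

with probability at least $1-2e^{-x}$. Use the bounds in (11) and Lemma 1, take $x$ to be a large multiple of $\log n$, and apply a union bound over a grid of polynomial size. The weights are Lipschitz in $s$ with constants bounded by a power of $n$, and $\sum|\varepsilon_i|=O_P(n)$. A fine enough grid therefore makes the discretization error $O_P(1/n)$. ■

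We record two consequences of (C4) and (C5). Let $h\le a\to0$.

First, let $\varphi$ range over a bounded equicontinuous family with common compact support. Approximating $\varphi$ by step functions, and using (C2) for the error, gives

$$\frac1{na}\sum_\nu x_\nu x_\nu^\top\varphi\Big(\frac{u_\nu-u}a\Big)=M(u)\int\varphi+o(1). \tag{12}$$

This is uniform in $\varphi$ and in those $u$ for which the rescaled support lies in $(0,\Delta)$. The same holds with $\sigma_\nu^2$ and $V$.

Second, let $\mathcal I$ and $\mathcal I'$ be unions of $J$ intervals of length $O(a)$. Covering $\mathcal I$ by $O(a/h)$ intervals of length $h$ gives

$$\frac1n\sum\nolimits^\times|b_{ij}b_{il}|\,1(\tau_{ij}\in\mathcal I,\ \tau_{il}\in\mathcal I')=o(a). \tag{13}$$

If $|\psi|\le C/a$ and $\psi$ vanishes outside $\mathcal I$, then $\sup|\Gamma^\times\psi|=o(1/a)$ by (C5), and $\int|\Gamma^\times\psi|\le C$ by (6). The same reasoning applies to $\Gamma^\times(\cdot,s)$ with $a=h$. Hence

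$$\|\Gamma^\times\psi\|=o(a^{-1/2}),\qquad \|\Gamma^\times(\cdot,s)\|=o(h^{-1/2}). \tag{14}$$

Below we write $\Gamma_0=\Gamma-\Gamma^\times$, $A_0=W+\Gamma_0$ and $s_l=u+(l-1)\Delta$. The $k$th unit vector of $\mathbb R^J$ is $\mathbf e_k$, and $\nu\subset i$ means that strip $\nu$ belongs to bond $i$.

PROOF OF THEOREM 2. For (a), by Theorem 1 it suffices to find the limit of the variance. Put $F=M-D$ and $N=\int KPP^\top$, and note that $N\iota=\iota$. On the real line define

$$(\mathcal K\psi)(z)=\int K(z-y)P(z-y)^\top\psi(y)dy .$$

Then $\mathcal L=\mathcal KN^{-1}\mathcal K^*$ is a convolution operator with Fourier multiplier $\lambda$. For a $J$-tuple $\Psi$ of $\mathbb R^{q+1}$-valued functions, let

$$(\mathcal A\Psi)_l=D_{ll}N\Psi_l+\sum_mF_{lm}\mathcal K^*\mathcal K\Psi_m,\qquad (U\Psi)(t)=\frac1h\sum_l\Psi_l\Big(\frac{t-s_l}h\Big).$$

Let $\Psi$ be continuous with compact support, and put $z_\nu=(u_\nu-u)/h$. Then $\|U\Psi\|=h^{-1/2}\|\Psi\|$ and

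$$\langle k_i,U\Psi\rangle=\frac1h\sum_{\nu\subset i}x_\nu^\top(\mathcal K\Psi)(z_\nu).$$

By (12), the following hold uniformly for bounded $y$:

$$W(s_l+hy)\to D_{ll}N,\qquad h(A_0U\Psi)(s_l+hy)\to(\mathcal A\Psi)_l(y),\qquad h\Gamma_0(s_l+hy,s)\iota\to F_{lk}(\mathcal K^*K)(y).$$

The functions $A_0U\Psi$ and $\Gamma_0(\cdot,s)$ vanish at distances greater than $Ch$ from the points $s_l$. With (14) this yields

$$\|AU\Psi-U\mathcal A\Psi\|=o(h^{-1/2}),\qquad \|H_{s,\iota}-U\Theta\|=o(h^{-1/2}), \tag{15}$$

where $\Theta=-\mathcal K^*(FD^{-1}\mathbf e_kK)$. If $F\mathbf e_k\ne0$, then $\Theta\ne0$, which proves the claim about $\eta_n$.

The operator $D+F\mathcal L$ has multiplier $M_\xi$, so it is invertible on $L_2$. Let

$$f=-(D+F\mathcal L)^{-1}FD^{-1}\mathbf e_kK,\qquad \Psi^0=N^{-1}\mathcal K^*f .$$

Then $\mathcal A\Psi^0=\mathcal K^*(D+F\mathcal L)f=\Theta$. Choose a continuous, compactly supported $\Psi$ with $\|\Psi-\Psi^0\|\le\epsilon$. By (15), $\|H_{s,\iota}-AU\Psi\|\le h^{-1/2}\{C\epsilon+o(1)\}$. By (10) and Lemma 1, the vector with entries $\iota^\top\ell_i(s)$ is therefore within Euclidean distance $(nh)^{-1/2}\{C\epsilon+o(1)\}$ of the vector with entries

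$$\frac1{nh}\sum_{\nu\subset i}x_\nu^\top\Xi(z_\nu),\qquad \Xi=D^{-1}\mathbf e_kK+\mathcal K\Psi .$$

By (12) and (13), $nh$ times the variance associated with these weights converges to $\int\Xi^\top V\Xi$. As $\epsilon\to0$, $\Xi$ converges in $L_2$ to $D^{-1}\mathbf e_kK+\mathcal Lf$. The Fourier transform of this limit is

$$\widetilde K\,\{D^{-1}-\lambda M_\xi^{-1}FD^{-1}\}\mathbf e_k=\widetilde K\,M_\xi^{-1}\mathbf e_k .$$

Plancherel's theorem gives (4).

For (b), observe that $A_0$ is the operator of the market in which each strip is a separate bond, with the factor $1/n$ retained. That market satisfies (C2) and (M), so the proof of Proposition 1 gives $A_0\ge cI$.

For any $s\in[0,T]$, let $\rho_s(t)=\operatorname{dist}(t,s+\Delta\mathbb Z)/h$. If $\Gamma_0(t,t')\ne0$, then $|\rho_s(t)-\rho_s(t')|\le2$. Schur's test gives

$$\|e^{-\gamma\rho_s}A_0e^{\gamma\rho_s}-A_0\|\le C(e^{2\gamma}-1).$$

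For a small fixed $\gamma>0$, it follows that $\|e^{-\gamma\rho_s}\psi\|\le C\|e^{-\gamma\rho_s}A_0\psi\|$ for all $\psi$. The kernel $\Gamma_0(s,\cdot)$ has norm at most $Ch^{-1/2}$ and is supported where $\rho_s\le2$. Also $\int e^{-\gamma\rho_s}\le Ch$. Using $W\psi=A_0\psi-\Gamma_0\psi$, we obtain

$$|\psi(s)|\le C|A_0\psi(s)|+Ch^{-1/2}\|e^{-\gamma\rho_s}A_0\psi\|\le C\sup_te^{-\gamma\rho_s(t)/2}|A_0\psi(t)| .$$

Take $\psi=Sd-\theta$ as in Lemma 2. Then $A_0\psi=\varrho-\Gamma^\times\psi$, and the assumption on $\Gamma^\times$ gives $\sup|\Gamma^\times\psi|\le C\|\psi\|\le C\|\varrho\|$. Hence

$$|Sd(s)-\theta(s)|\le C\sup_te^{-\gamma\rho_s(t)/2}|\varrho(t)|+C\|\varrho\| . \tag{16}$$

The choice of $\theta$ used for Theorem 1(d) now gives the uniform bound.

For the last claim take $\theta=(d+\frac12\mu_2h^2d'',\,hd')^\top$. With $z=(\tau_{ij}-t)/h$,

$$w_{ij}(t)=\tfrac12h^2d''(t)(z^2-\mu_2)+o(h^2),$$

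so $\sup|\varrho|=O(h^2)$. Let $t$ be more than $3h$ from $\Delta\mathbb Z$. The first part of (9) is $o(h^2)$ by (12), because $\int K(z)P(z)(z^2-\mu_2)dz=0$. In the second part, $\int K_{il}w_{il}=o(h^2)$ unless $\tau_{il}$ is within $h$ of $0$ or $T$. Such a date is not in the strip of $\tau_{ij}$, so these terms contribute $o(h^2)$ by (C5).

Thus $\varrho=o(h^2)$ uniformly, outside a set of measure $O(h)$. On that set $\rho_s\to\infty$, since $s\notin\Delta\mathbb Z$. The right side of (16) is therefore $o(h^2)$. ■

PROOF OF THEOREM 3. We have $\check d(s)=\sum_ia_i(\phi_s\iota)p_i$ and $\|\phi_s\|^2\asymp1/g$. Let $\beta'=\min(\beta,q+1)$. The class $\mathcal D(\beta,L)$ lies in $\mathcal D(\beta',L')$ for some $L'$, by the interpolation inequality for derivatives. Theorem 1(d) and (5) give

$$\Big|E\check d(s)-\int\phi_sd\Big|\le Cg^{-1/2}h^{\beta'}=o((ng)^{-1/2}).$$

Lemma 1 gives the upper bound on the variance, and $|a_i(\phi_s\iota)|\le C/(n\sqrt{gh})$.

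For the lower bound, apply Lemma 2 with $f=\phi_s$ and $\theta=\phi_s\iota$. We can take $w=Ch/g^2$ on an interval of length $O(g)$ and $w=0$ elsewhere. Then

$$\sum_ia_i(\phi_s\iota)\mathrm{PV}_i(\phi_s)=\|\phi_s\|^2+O(h/g^2)\ge c/g .$$

By (7), $\sum_i\mathrm{PV}_i(\phi_s)^2\le Cn/g$, so $\sum_ia_i(\phi_s\iota)^2\ge c/(ng)$. The bound (8) is again $O((nh)^{-\delta/2})$, which proves normality.

Taylor's theorem gives $|\int\phi_sd-d(s)|\le Cg^\beta$, and the rate follows. For optimality, compare $d=1$ with $d=1+cg^\beta\chi((\cdot-s)/g)$, where $g=n^{-1/(2\beta+1)}$. Both lie in $\mathcal D(\beta,L)$ for small $c$. By (7) their Kullback–Leibler divergence is bounded, and Le Cam's two-point bound applies (Tsybakov (2009), Chapter 2).

For (b), put $y=M(u)^{-1}\mathbf e_k$ and $\psi(t)=g^{-1}\sum_ly_lG((t-s_l)/g)\,\iota$. Over distances of order $h$, the function $\psi$ varies by $O(h/g^2)=o(1/g)$. Apply (12) with $a=h$ and use $\int KP=\iota$. Uniformly for $|z|\le\Lambda+2h/g$,

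$$(A_0\psi)(s_l+gz)=g^{-1}G(z)(My)_l\,\iota+o(1/g),$$

and $A_0\psi$ vanishes elsewhere. Since $My=\mathbf e_k$, (14) gives $\|A\psi-\phi_s\iota\|=o(g^{-1/2})$. By Lemma 1, the weights of $\check d(s)$ are within Euclidean distance $o((ng)^{-1/2})$ of

$$\frac1n\langle k_i,\psi\rangle=\frac1{ng}\sum_{\nu\subset i}x_\nu^\top y\,(G*K_{h/g})\Big(\frac{u_\nu-u}g\Big).$$

Now (12) and (13) with $a=g$ show that $ng$ times the variance is $\|G\|^2y^\top Vy+o(1)$. All of these estimates are uniform over the stated range of $u$. ■

The next lemma is a version of the optimal recovery duality of Donoho (1994).

LEMMA 3. *Let $\epsilon>0$.*

*(i) There is a compactly supported $f_0$ with $[f_0]_\beta\le1$, $\|f_0\|\le1$ and $f_0(0)\ge\omega_\beta-\epsilon$.*

*(ii) There are a smooth $G$ supported in some $[-\Lambda,\Lambda]$ and a number $b_G>0$ such that $b_G+\|G\|\le\omega_\beta+\epsilon$ and $|\int Gf-f(0)|\le b_G[f]_\beta$ for all $f$ on $[-\Lambda,\Lambda]$.*

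*Proof.* On any unit interval, the derivatives of $f$ up to order $r$ are bounded by $C([f]_\beta+\|f\|)$. For (i), multiply a nearly extremal $f$ by $\chi(\cdot/\Lambda)$. By Leibniz's rule the seminorm of the product is at most $1+o(1)$ as $\Lambda\to\infty$, and we rescale.

For (ii), let $\omega^{(\Lambda)}$ be defined like $\omega_\beta$, but for functions on $[-\Lambda,\Lambda]$. By the Arzelà–Ascoli theorem, $\omega^{(\Lambda)}$ decreases to $\omega_\beta$. The functional $(f,f)\mapsto f(0)$ is dominated by $\omega^{(\Lambda)}\max([f_1]_\beta,\|f_2\|)$ on the diagonal $f_1=f_2$. Extending it by the Hahn–Banach theorem gives $G_0\in L_2[-\Lambda,\Lambda]$ and $b_0$ with

$$\Big|f(0)-\int G_0f\Big|\le b_0[f]_\beta,\qquad b_0+\|G_0\|\le\omega^{(\Lambda)}.$$

Convolve $G_0$ with a narrow smooth kernel whose moments of orders $1,\dots,r$ vanish, and enlarge $\Lambda$ by one. This changes $b_0$ and $\|G_0\|$ by arbitrarily little. ■

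Applying (ii) to polynomials shows that $G$ satisfies the moment conditions of section 3.2.

PROOF OF THEOREM 4. Define $g$ by

$$L^2g^{2\beta+1}=\frac{2v^*\log n}{(2\beta+1)n}.$$

By (5), $h/g\to0$. We must show that the minimax risk is $\{1+o(1)\}\omega_\beta Lg^\beta$.

*Upper bound.* Take $G$ from Lemma 3. Choose $G_\pm$ with supports so short that their bias constants are at most $b_G$. By Theorem 3, the bias of $\check d$ is at most $\{b_G+o(1)\}Lg^\beta$, uniformly in $s$ and $d$.

Let $X=\check d-E\check d$. On each of the three zones where a single kernel is used, $X$ is a differentiable Gaussian process, and Lemma 1 gives $\operatorname{var}X'(s)\le C/(ng^3)$. Cut the zones into $n_1=O(g^{-1}\log n)$ intervals $I$ of length at most $g/\log n$. With $m=\log n$, Minkowski's inequality gives

$$E\max_I\int_I|X'|\le n_1^{1/m}\,\frac g{\log n}\,\sup_s\{E|X'(s)|^m\}^{1/m}\le \frac C{\sqrt{ng\log n}}=o(g^\beta).$$

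It is therefore enough to consider one point in each interval. The expected maximum modulus of $n_1$ centered Gaussian variables with variances at most $\sigma^2$ is at most $\sigma\sqrt{2\log(2n_1)}$.

Only $O(\log n)$ of the points lie within $2\Lambda g$ of $\Delta\mathbb Z$. By Theorem 3(a) they contribute $O(\sqrt{\log\log n/(ng)})=o(g^\beta)$. By Theorem 3(b) with $V=M$, and since $\log n_1\sim\log n/(2\beta+1)$, the other points contribute at most

$$\{1+o(1)\}\|G\|\sqrt{\frac{2v^*\log n_1}{ng}}=\{1+o(1)\}\|G\|Lg^\beta .$$

The maximal risk is thus at most $\{\omega_\beta+\epsilon+o(1)\}Lg^\beta$.

*Lower bound.* Let $\epsilon$ be small. Choose $k$ and a nondegenerate closed interval $I\subset(0,\Delta)$ on which $(M^{-1})_{kk}\ge(1-\epsilon)v^*$. Take $n_0\asymp1/g$ points $t_j\in I$, spaced a large fixed multiple of $g$ apart. With $f_0$ from Lemma 3, put $a=(1-\epsilon)Lg^\beta$ and

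$$y^j=M(t_j)^{-1}\mathbf e_k/v^*,\qquad f_j(t)=a\sum_{l=1}^Jy^j_l\,f_0\Big(\frac{t-t_j-(l-1)\Delta}g\Big).$$

The matrix $M^{-1}$ is positive definite with diagonal entries at most $v^*$. Hence all of its entries are at most $v^*$ in modulus, so $|y_l^j|\le1$. Also $y^j_k\ge1-\epsilon$.

For $\zeta\in\{-1,1\}^{n_0}$ let $d_\zeta=1+\sum_j\zeta_jf_j$. Each bump has seminorm at most $L$, and its $r$th derivative is $O(g^{\beta-r})$. If the spacing constant is large enough, it follows that $d_\zeta\in\mathcal D(\beta,L)$.

Let $\mathbf m_j=(\mathrm{PV}_i(f_j))_{i\le n}$. No strip meets the supports of two different $f_j$. By (12) and (13), uniformly in $j\ne j'$,

$$|\mathbf m_j|^2=na^2g\,\Big\{\|f_0\|^2\frac{(M(t_j)^{-1})_{kk}}{v^{*2}}+o(1)\Big\},\qquad \mathbf m_j^\top\mathbf m_{j'}=o(na^2g).$$

In particular, $\max_j|\mathbf m_j|\le\{1-\epsilon+o(1)\}\sqrt{2\log n_0}$.

Give $\zeta$ the uniform prior. An estimator with sup-norm error below $a(1-\epsilon)f_0(0)$ recovers every sign $\zeta_j$. No rule recovers $\zeta$ with higher probability than maximum likelihood. Maximum likelihood succeeds only if no single change of sign raises the likelihood, that is, only if

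$$Z_j:=-\zeta_j\,\mathbf m_j^\top\varepsilon/|\mathbf m_j|\le|\mathbf m_j|\quad\text{for all }j .$$

Given $\zeta$, the $Z_j$ are standard normal with correlations at most some $\rho_n\to0$. By the inequality of Slepian (1962), raising the correlations of a standard Gaussian vector can only increase the probability that its maximum stays below a given level. The probability of recovery is therefore at most

$$\Pr\Big\{\sqrt{\rho_n}\,\xi_0+\sqrt{1-\rho_n}\max_{1\le j\le n_0}\xi_j\le(1-\epsilon/2)\sqrt{2\log n_0}\Big\}\to0,$$

where the $\xi_j$ are independent $N(0,1)$. Every estimator thus has maximal risk at least $\{1-o(1)\}(1-\epsilon)^2(\omega_\beta-\epsilon)Lg^\beta$. Letting $\epsilon\to0$ completes the proof. ■
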